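# Bootstrapped Reward Shaping and the Deadly Triad: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning can diverge when it is trained off-policy with function approximation. Bootstrapped reward shaping (BSRS), which takes its potential from the agent's own value estimate, helps in deep RL experiments, but its convergence proof covers only tables. We determine how far potential-based shaping can protect Q-learning from divergence. The answer depends on one number $\tau$, which compares the influence of actions on the next state with the rate at which discounting and mixing erase that influence.

If $\tau<1$, an explicit bootstrapped potential makes Q-learning converge for every linear feature map, to a policy whose loss is controlled by the best approximation error. This needs no Bellman completeness or regularization, and the discount factor may be arbitrarily close to one. If $\tau>1$ (and mixing is not required to be almost immediate), there are problems on which Q-learning diverges under every choice of potentials, and no algorithm attains the parametric rate. Without shaping, or with the original BSRS potential, divergence can occur already at $\tau=0$. We also find the stability threshold of the original BSRS in on-policy evaluation, which shows why its potential should come from the online network.

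## Introduction

Value-based agents usually combine bootstrapped targets, off-policy data and function approximation. This combination, the "deadly triad", can make the value estimates diverge even with linear features (Baird 1995). The known remedies restrict the features, bias the solution by regularization, or give up a guarantee on the quality of the limit.

Potential-based reward shaping (PBRS) changes the learning dynamics without changing the optimal policy (Ng, Harada, and Russell 1999). For a table, a fixed potential amounts to a change of initialization (Wiewiora 2003). A potential that depends on the current parameters is a form of feedback, and it can change stability. Adamczyk et al. (2025) introduced such a potential in BSRS, taking $\Phi=\eta\max_aQ$.

Their results leave a gap between theory and practice. Their theorem is tabular and requires $\eta<(1-\gamma)/(1+\gamma)$, about $0.005$ at $\gamma=0.99$, while their best Atari results use $\eta\approx2$. They also found, unexpectedly, that the potential must be computed from the online network rather than the target network.

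We ask what self-shaping can achieve under function approximation, and which potential achieves it. Our answer is
$$\Phi(s)=c\,\mathbb E_{a\sim\mu}Q(s,a)-\max_aQ(s,a)+\text{constant},$$
where $\mu$ is the behavior policy and $c$ is an explicit scale. This potential cancels the maximum at the next state. What remains is a strong on-policy term together with a nonlinearity at the current state, and the first can absorb the second.

Our contributions are the following:

- Below an explicit threshold, $\tau<1$, this potential makes off-policy Q-learning converge for all linear features, with a guarantee on the resulting policy. A preconditioned version learns at the rate $\sqrt{d\log n/n}$.
- The threshold is sharp, including its constant. Above it, no potential prevents divergence in the worst case, and no algorithm attains that rate.
- With a target network, the error contracts per target update by a factor that depends only on $\tau$, provided the mean in the potential comes from the online network.
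- For the original BSRS in on-policy evaluation, we find the exact stability thresholds for online and target potentials.

## Background

### Reinforcement Learning

We consider a finite Markov decision process with $k\ge2$ actions, transition kernel $P$, discount $\gamma\in(0,1)$, and rewards in $[-1,1]$ with means $r(s,a)$. Its optimal value functions are $Q^*$ and $V^*$.

Data come from a known behavior policy $\mu$ with $\mu(a|s)\ge\mu_0>0$ and a stationary state distribution $\nu$ of full support. As a model of a replay buffer, transitions are drawn independently with $s\sim\nu$, $a\sim\mu(\cdot|s)$ and $s'\sim P(\cdot|s,a)$. The symbols $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, $\operatorname{Cov}$, $\operatorname{Var}$ and $\operatorname{sd}$ refer to this law of $(s,a)$. The Euclidean norm is $|\cdot|$.

For an action-value function $Q$ and a state function $V$, write
$$\bar Q(s)=\mathbb E_{a\sim\mu}Q(s,a),\qquad \check Q=Q-\bar Q,\qquad (\max Q)(s)=\max_aQ(s,a),$$
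$$PV(s,a)=\mathbb E[V(s')\mid s,a],\qquad \bar PV=\overline{PV},\qquad DV=PV-\bar PV .$$
Stationarity gives $\|\bar PV\|\le\|PV\|\le\|V\|$.

Set $\kappa=\sqrt{1/\mu_0-1}\ge1$. If $\bar A=0$, then $A(s,a)=\mathbb E_{b\sim\mu}[A(s,b)(1_{b=a}/\mu(a|s)-1)]$, so Cauchy–Schwarz gives
$$\max_a|A(s,a)|\le\kappa\,\big(\mathbb E_{a\sim\mu}A(s,a)^2\big)^{1/2}.\tag{1}$$

The agent uses $Q_\theta=\theta^\top\phi$, with arbitrary features $\phi(s,a)\in\mathbb R^d$. We measure a policy by its normalized loss
$$\operatorname{Loss}(\pi)=(1-\gamma)\,\mathbb E_{s\sim\nu}[V^*(s)-V^\pi(s)].$$

An environment has **influence** at most $\rho$ and **persistence** at most $\sigma$, where $\rho,\sigma\in[0,1]$, if every mean-zero state function $V$ satisfies
$$\|DV\|^2\le\rho^2\big(\|V\|^2-\|\bar PV\|^2\big),\qquad \langle V,\bar PV\rangle\le\sigma\|V\|^2.\tag{2}$$
The first condition says that the action explains at most a fraction $\rho^2$ of the average variance of $V(s')$ given $s$. It is unaffected by adding a constant to $V$. The second says that the behavior chain has spectral gap at least $1-\sigma$, in the Poincaré sense. Every environment satisfies (2) with $\rho=\sigma=1$. Neither condition involves the features or the rewards.

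### Potential-Based Reward Shaping

**Theorem 1 (Ng, Harada, and Russell 1999).** For any state function $\Phi$, the task with reward $r+\gamma P\Phi-\Phi$ has optimal action-value function $Q^*-\Phi$. In particular, it has the same optimal policies.

Shaped Q-learning is the update
$$\theta\leftarrow\theta+\alpha_t\,\phi(s,a)\,\delta,\qquad 
\delta=r+\gamma\Phi(s')-\Phi(s)+\gamma\max Q_\theta(s')-Q_\theta(s,a),\tag{3}$$
possibly averaged over a minibatch. The step sizes are deterministic and positive, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Ordinary Q-learning has $\Phi=0$, and BSRS has $\Phi=\eta\max Q_\theta$.

## Prior Work

On-policy linear TD learning converges, and its error is bounded by a multiple of the best approximation error (Tsitsiklis and Van Roy 1997). We seek the same conclusion for off-policy control. Melo, Meyn, and Ribeiro (2008) and Chen et al. (2022) prove convergence of linear Q-learning under conditions that link the features to the behavior policy. If such a condition is to hold for all features, it requires $\gamma^2<\mu_0$, which excludes long horizons. That inequality is the case $\rho=\sigma=1$ of our threshold.

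Other approaches change the algorithm or weaken the conclusion. Regularization gives convergence to a biased solution (Zhang, Yao, and Whiteson 2021; Lim and Lee 2024). A target network with truncation gives an error governed by the failure of Bellman completeness (Chen, Clarke, and Maguluri 2023). Gradient methods find stationary points of a nonconvex objective (Maei et al. 2010). Nearly greedy exploration keeps the iterates bounded (Meyn 2024). The effect of target networks on stability is studied by Fellows, Smith, and Whiteson (2023) and Piché et al. (2022).

The closest positive result in spirit is that of Mou (2026), who uses the ellipticity of controlled diffusions to prove oracle inequalities for a fitted value-and-advantage scheme. We treat general finite environments and the ordinary semi-gradient update with shared parameters, and we identify the exact threshold.

On the negative side, realizability alone does not make offline learning tractable (Wang, Foster, and Kakade 2021). A competition between overlap and mixing can also force slower polynomial rates (Hu and Wager 2023).

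Several of our ingredients are known. After rescaling the reward and step size, the BSRS update is Baird's advantage learning (see Bellemare et al. 2016). Separating a mean from an advantage underlies dueling networks (Wang et al. 2016) and VA-learning (Tang et al. 2023). Tallec, Blier, and Ollivier (2019) scale the two parts differently. The constant in our potential is a form of reward centering (Naik et al. 2024). Our use of a Dirichlet form follows Ollivier (2018) and Liu and Olshevsky (2021).

## Theory

We first define the potential and prove convergence below the threshold. We then show that the threshold cannot be improved. Finally, we compare with the original BSRS and study target networks and nonlinear approximators.

Define
$$z=\min(\gamma,\sigma),\qquad c=\frac{\kappa^2}{1-\gamma z},\qquad 
\boxed{\;\tau=\frac{\kappa\rho\,\gamma\sqrt{1-z^2}}{1-\gamma z}\;}\tag{4}$$
With no mixing assumption ($\sigma=1$), the condition $\tau<1$ reads $\gamma^2(1+\kappa^2\rho^2)<1$. If $\kappa^2\rho^2<(1-\sigma)/(1+\sigma)$, then $\tau$ is bounded away from one uniformly in $\gamma$. The scale $c$ does not depend on $\rho$.

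With $\Phi=c\bar Q-\max Q$, the error in (3) becomes
$$\delta=r+c\big(\gamma\bar Q(s')-\bar Q(s)\big)+\max Q(s)-Q(s,a).$$
Its expectation given $(s,a)$ is
$$\mathcal R(Q)=r+c(\gamma P\bar Q-\bar Q)+\max Q-Q .$$

Adding a constant $b$ to $\Phi$ subtracts $(1-\gamma)b$ from $\delta$. We use this to center the error. At each step we draw two transitions, with features $\phi_t,\phi_t'$ and errors $\delta_t,\delta_t'$, and subtract each error from the other. Averaging the two shaped updates gives
$$\theta_{t+1}=\theta_t+\alpha_t\psi_t\zeta_t,\qquad \psi_t=\frac{\phi_t-\phi_t'}{\sqrt2},\qquad\zeta_t=\frac{\delta_t-\delta_t'}{\sqrt2}.\tag{5}$$
We call this **centered BSRS**. Its mean update is $\operatorname{Cov}(\phi,\mathcal R(Q_\theta))$.

As in Theorem 1, shaping shifts the function to be learned by a state function. Here that function is
$$Q^\dagger=\check Q^*+V^*/c .$$
Indeed, $c\bar Q^\dagger=V^*$ and $\max Q^\dagger-Q^\dagger=V^*-Q^*$, so $\mathcal R(Q^\dagger)=0$. We measure how well a parameter approximates $Q^\dagger$ by
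$$\varepsilon(\theta)=\|\check Q_\theta-\check Q^*\|+c^{-1/2}\operatorname{sd}(c\bar Q_\theta-V^*).$$

> **Theorem 2 (Below the threshold).** Suppose $\tau<1$. Put $m=(1-\tau^2)/4$ and $K=\mu_0^{-1/2}(1-\tau^2)^{-3/2}$. The following hold for every feature map.
>
> **(i)** The mean update vanishes at a function $Q^{(\infty)}$ in the span of the features, unique up to an additive constant. From every initialization, the iterates (5) converge almost surely to a parameter representing such a function.
>
> **(ii)** Every policy $\pi$ that is greedy for $Q^{(\infty)}$ satisfies
> $$\operatorname{Loss}(\pi)\le10K\inf_\theta\varepsilon(\theta).$$
>
> **(iii)** Suppose $|\phi|\le1$, and fix $R>0$. Let $\theta_1=0$ and $G_t=I+\sum_{i\le t}\psi_i\psi_i^\top$. Replace $\alpha_t$ in (5) by $(5/m)G_t^{-1}$, and project each new iterate onto $\{|\theta|\le R\}$ in the $G_t$-norm. A greedy policy $\pi_n$ for the average of $\theta_1,\dots,\theta_n$ satisfies
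> $$\mathbb E\operatorname{Loss}(\pi_n)\le41K\left(\min_{|\theta|\le R}\varepsilon(\theta)+B\sqrt{\frac{d\log(1+2n)}n}\right),$$
> where $B=1+2(c+1)R$.

No bound depends on the number of states. The proof rests on three lemmas, in which we assume $\tau<1$.

Any function $\Delta(s,a)$ splits orthogonally as $\Delta=\mathbb E\Delta+V+A$, where $V=\bar\Delta-\mathbb E\Delta$ and $A=\check\Delta$. Define the seminorm
$$\|\Delta\|_*^2=\|A\|^2+N^2,\qquad N^2=c\,\langle V,V-\gamma\bar PV\rangle .$$
The first lemma shows that $N$ controls both the size of $V$ and the effect of actions on it.

**Lemma 3.** Every mean-zero $V$ satisfies
$$\kappa\|V\|\le\sqrt2N,\qquad c\gamma\|DV\|\le\sqrt2N,\tag{6}$$
$$\kappa\|V\|+c\gamma\|DV\|\le2(1-m)N,\tag{7}$$
$$\kappa\|V\|\cdot c\gamma\|DV\|\le\tau N^2.\tag{8}$$
In particular, $\operatorname{Var}\Delta\le2\|\Delta\|_*^2$.

*Proof.* Take $\|V\|=1$ and put
$$x=\langle V,\bar PV\rangle,\qquad \ell=\sqrt{\frac{1-x^2}{1-z^2}},\qquad u=\frac{1-\gamma x}{1-\gamma z}.$$
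Then $N^2=\kappa^2u$. Since $\|\bar PV\|\ge|x|$, condition (2) gives
$$c\gamma\|DV\|\le c\gamma\rho\sqrt{1-x^2}=\kappa\tau\ell .$$
Direct expansion shows that
$$2u-1-\ell^2=\frac{(z-x)^2}{1-z^2}+\frac{2(z-x)(\gamma-z)}{(1-\gamma z)(1-z^2)}.$$
The last term vanishes if $z=\gamma$. Otherwise $x\le\sigma=z<\gamma$, and the term is nonnegative. Hence $\kappa^2(1+\ell^2)\le2N^2$, which gives (6).

For (7), use $1+\tau\ell\le\sqrt{(1+\tau^2)(1+\ell^2)}$ and $\sqrt{2(1+\tau^2)}=2\sqrt{1-2m}\le2(1-m)$. For (8), use $2\ell\le1+\ell^2$. The variance bound follows from (6) and $\kappa\ge1$. ∎

The second lemma shows that $-\mathcal R$ is strongly monotone on all functions modulo constants, despite the maximum. This is why the choice of features does not matter.

**Lemma 4.** Let $\Delta=Q_1-Q_2$ for arbitrary $Q_1,Q_2$, and let $e$ be any function of $(s,a)$. Then
$$\operatorname{Cov}\big(\Delta,\mathcal R(Q_1)-\mathcal R(Q_2)\big)\le-m\|\Delta\|_*^2,\tag{9}$$
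$$\big|\operatorname{Cov}\big(e,\mathcal R(Q_1)-\mathcal R(Q_2)\big)\big|\le\sqrt3\,\big(\|\check e\|+\sqrt c\operatorname{sd}(\bar e)\big)\|\Delta\|_*.\tag{10}$$

*Proof.* Let $M=\max\check Q_1-\max\check Q_2$. By (1), $\|M\|\le\kappa\|A\|$. Up to an additive constant,
$$\mathcal R(Q_2)-\mathcal R(Q_1)=\big[A-c\gamma DV\big]+\big[c(V-\gamma\bar PV)-M\big].$$
The first bracket has mean zero in every state, and the second is a state function. The covariance of this expression with $\Delta$ is therefore
$$\|A\|^2+N^2-c\gamma\langle A,DV\rangle-\langle V,M\rangle .$$
By Cauchy–Schwarz and (7), it is at least
$$\|A\|^2+N^2-\|A\|\big(\kappa\|V\|+c\gamma\|DV\|\big)\ge m\big(\|A\|^2+N^2\big).\tag{11}$$
This proves (9).

For (10), the first bracket has norm at most $\|A\|+\sqrt2N$ by (6). We also have $\|V-\gamma\bar PV\|^2\le2\langle V,V-\gamma\bar PV\rangle$ and $\kappa\le\sqrt c$. So the second bracket has norm at most $\sqrt c\,(\|A\|+\sqrt2N)$. Finally, $\|A\|+\sqrt2N\le\sqrt3\|\Delta\|_*$. ∎

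The third lemma converts errors in values into losses of policies.

**Lemma 5.** If $\pi$ is greedy for $Q$, then
$$\operatorname{Loss}(\pi)\le\sqrt{\frac2{\mu_0(1-\tau^2)}}\;\|Q-Q^\dagger\|_* .$$

*Proof.* Let $P_\pi$ be the state kernel of $\pi$. Put $d^\pi=(1-\gamma)\sum_t\gamma^t\nu P_\pi^t$ and $w=d^\pi/\nu$. Every state function $f$ satisfies
$$\langle w,f-\gamma P_\pi f\rangle=(1-\gamma)\mathbb Ef.\tag{12}$$
Take $f=w-1$, which has mean zero. Using (1),
$$\langle f,f-\gamma\bar Pf\rangle=\gamma\langle w,(P_\pi-\bar P)f\rangle\le\gamma\kappa\|w\|\|Df\|.$$
Multiplying by $c\|f\|$ and applying (8) gives $\|f\|\le\tau\|w\|$. Since $\|w\|^2=1+\|f\|^2$, we obtain $\|w\|^2\le1/(1-\tau^2)$.

Next take $f=V^*-V^\pi$ in (12). This gives $\operatorname{Loss}(\pi)=\langle w,g\rangle$, where $g(s)=V^*(s)-\mathbb E_{a\sim\pi}Q^*(s,a)$. With $A=\check Q-\check Q^*$, greediness implies
$$0\le g(s)\le\max_aA(s,a)-\min_aA(s,a)\le\big(2\mu_0^{-1}\,\mathbb E_{a\sim\mu}A(s,a)^2\big)^{1/2}.$$
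Cauchy–Schwarz and $\|A\|\le\|Q-Q^\dagger\|_*$ finish the proof. ∎

*Proof of Theorem 2.* (i) Let $\Sigma$ be the covariance matrix of $\phi$. Directions in its kernel change $Q_\theta$ only by a constant, and all updates lie in its range. We may therefore work on the affine space through the initial parameter parallel to that range. The case $\Sigma=0$ is trivial. Otherwise let $\lambda$ be the smallest positive eigenvalue of $\Sigma$.

The mean update $F(\theta)=\operatorname{Cov}(\phi,\mathcal R(Q_\theta))$ is Lipschitz. By (9) and Lemma 3,
$$(\theta-\theta')^\top\big(F(\theta)-F(\theta')\big)\le-\tfrac12m\lambda|\theta-\theta'|^2 .$$
Thus $\theta\mapsto\theta+\alpha F(\theta)$ is a contraction for small $\alpha>0$, and $F$ has a zero $\theta^*$. By (9), any two zeros give functions that differ by a constant.

The sampled update grows at most linearly in $\theta$. So $Y_t=|\theta_t-\theta^*|^2$ satisfies, for a constant $C$,
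$$\mathbb E[Y_{t+1}\mid\text{past}]\le(1+C\alpha_t^2)Y_t+C\alpha_t^2-m\lambda\alpha_tY_t .$$
Since $\sum\alpha_t^2<\infty$, the almost-supermartingale theorem of Robbins and Siegmund (1971) shows that, almost surely, $Y_t$ converges and $\sum\alpha_tY_t<\infty$. Since $\sum\alpha_t=\infty$, the limit is zero.

(ii) The residual $\mathcal R(Q^{(\infty)})$ is uncorrelated with every $Q_\theta$, and $\mathcal R(Q^\dagger)=0$. With $\Delta=Q^{(\infty)}-Q^\dagger$, Lemma 4 gives
$$m\|\Delta\|_*^2\le-\operatorname{Cov}\big(\Delta,\mathcal R(Q^{(\infty)})\big)=-\operatorname{Cov}\big(Q_\theta-Q^\dagger,\mathcal R(Q^{(\infty)})\big)\le\sqrt3\,\varepsilon(\theta)\|\Delta\|_* .$$
Lemma 5 then bounds the loss by $4\sqrt6K\varepsilon(\theta)\le10K\varepsilon(\theta)$. Part (iii) is proved in the Appendix. ∎

**Remark 6.** Part (i) uses (2) only for the centered functions $\bar Q_\theta-\mathbb E\bar Q_\theta$. Also, when $\sigma\ge\gamma$, Lemma 3 holds for all $V$, whatever their mean. The same proof, with inner products in place of covariances, then gives convergence of the single-transition update (3) without centering.

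### Limits of Reward Shaping

A better potential, perhaps one supplied by an oracle, might be expected to work beyond $\tau=1$. The next theorem rules this out.

> **Theorem 7 (Above the threshold).** Let $\mu$ be uniform, so that $\kappa^2=k-1$. Suppose $\sigma>k^{-1/2}$ and $\tau>1$. Among environments with influence at most $\rho$ and persistence at most $\sigma$, the following hold.
>
> **(i)** There is an environment with zero rewards, and a single feature, for which the update (3) has $\mathbb E\theta_t\to\infty$ from every positive initialization. This holds for all integrable potentials, however they are chosen, provided each transition is independent of the pair $(\theta_t,\Phi)$ applied to it.
>
> **(ii)** There is $\beta>0$ with the following property. For every large $n$ there are two environments and a common feature map with $d=2$ and $|\phi|\le1$. In each environment, $\varepsilon(\theta)=0$ for some $|\theta|\le5/(1-\gamma)$. Every algorithm that sees $n$ transitions has expected loss at least $n^{-1/2+\beta}$ in one of them.

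The idea for (i) is to build an unstable feature that is orthogonal to every shaping term. Both parts use the same slippery gridworld.

Let $h(1)=\kappa$ and $h(a)=-1/\kappa$ for $a\ne1$, so that $h$ has mean zero and variance one under $\mu$. Fix $x\in(0,1)$ with $x\ne k^{-1/2}$, and put
$$y=\sqrt{1-x^2},\qquad \xi_1=x+\kappa y,\qquad\xi_2=x-y/\kappa,\qquad p_1=\tfrac1k,\qquad p_2=1-\tfrac1k .$$
Then $\sum p_i\xi_i=x$, $\sum p_i\xi_i^2=1$ and $\xi_1>1>|\xi_2|>0$.

Define $W(i,j)=\xi_1^i\xi_2^j$. The states are a hub $o$, with $W(o)=0$, and the lattice triangle
$$\mathcal G=\{(i,j)\in\mathbb Z_{\ge0}^2:\ i+j\le L,\ |W(i,j)|\ge1\}.$$
As $L\to\infty$, the triangle has $\Theta(L^2)$ points, of which $O(L)$ have a lattice neighbor outside it.

In a state of $\mathcal G$, the chosen action is executed with probability $\rho$, and a uniform action is executed otherwise. Action 1 moves the state by $e_1=(1,0)$, and every other action moves it by $e_2=(0,1)$. A move that leaves $\mathcal G$ goes to the hub.

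For $s\in\mathcal G$, put
$$\nu(s)=\frac1{ZW(s)^2},\qquad J(s)=\nu(s)\sum_{i:\,s-e_i\notin\mathcal G}p_i\xi_i^2,\qquad \nu(o)=\sum_{s\in\mathcal G}J(s),$$
where $Z\le2|\mathcal G|$ normalizes $\nu$. From the hub, every action leads to $s$ with probability $J(s)/\nu(o)$.

**Lemma 8.** This environment has stationary distribution $\nu$ and influence at most $\rho$, and
$$\|PW-(x+\rho yh)W\|=O(L^{-1/2})\|W\|.\tag{13}$$
If $x>k^{-1/2}$, then $W\ge0$ and the persistence is at most $x$.

*Proof.* The flow into $s\in\mathcal G$ from a neighbor $s-e_i\in\mathcal G$ is $p_i\xi_i^2\nu(s)$, and the hub supplies the missing terms. So $\nu$ is balanced at every point of $\mathcal G$, and hence also at the hub.

The function $DV$ is $\rho$ times its value in the same environment with $\rho=1$, while $\bar P$ does not depend on $\rho$. This gives the bound on influence.

Every point of $\mathcal G$ contributes $1/Z$ to $\|W\|^2$. The difference in (13) vanishes at points whose two successors lie in $\mathcal G$, and it is $O(|W(s)|)$ at the remaining $O(L)$ points. At the hub, Jensen's inequality bounds its squared contribution by $\sum_sJ(s)W(s)^2=O(L)/Z$. This proves (13).

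If $x>k^{-1/2}$, then $\xi_2>0$. Any $f$ with $f(o)=0$ can be written as $f=gW$, with $g=0$ outside $\mathcal G$. By Cauchy–Schwarz,
$$\langle f,\bar Pf\rangle=\frac1Z\sum_ip_i\xi_i\sum_sg(s)g(s+e_i)\le x\|f\|^2 .$$
For mean-zero $V$, apply this to $f=V-V(o)$:
$$\langle V,V-\bar PV\rangle=\langle f,f-\bar Pf\rangle\ge(1-x)\|f\|^2\ge(1-x)\|V\|^2.\qquad∎$$

*Proof of Theorem 7(i).* We have $z>k^{-1/2}$. This is assumed when $z=\sigma$, and it follows from $\tau>1$ when $z=\gamma$. Use the gridworld with $x=z$.

Put $A=hW$. Since $I-\gamma\bar P$ is invertible, there is a state function $V$ such that
$$\langle V,\Phi-\gamma\bar P\Phi\rangle=\gamma\langle A,P\Phi\rangle\quad\text{for every }\Phi.\tag{14}$$
The feature $\phi=V+A$ then satisfies $\langle\phi,\gamma P\Phi-\Phi\rangle=0$ for every $\Phi$. Apply this identity to $\Phi+\max Q_\theta$. Whatever the potential, the mean of the update direction in (3) is
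$$\langle\phi,\max Q_\theta-Q_\theta\rangle=
\begin{cases}\theta\,\big(\kappa\langle V,W\rangle-\|W\|^2\big),&\theta\ge0,\\[2pt]
|\theta|\,\big(\kappa^{-1}\langle V,W\rangle+\|W\|^2\big),&\theta<0.\end{cases}$$

To evaluate $\langle V,W\rangle$, let $U=(I-\gamma\bar P)^{-1}W$. The inverse has norm at most $1/(1-\gamma)$, so (13) gives $\|U-W/(1-\gamma x)\|=o(\|W\|)$. Taking $\Phi=U$ in (14) and using (13) again,
$$\kappa\langle V,W\rangle=\kappa\gamma\langle hW,PU\rangle=\left(\frac{\kappa\gamma\rho y}{1-\gamma x}+o(1)\right)\|W\|^2=(\tau+o(1))\|W\|^2 .$$
For large $L$, the mean direction is therefore at least $b|\theta|$ for some $b>0$. Hence $\mathbb E\theta_{t+1}\ge(1+b\alpha_t)\mathbb E\theta_t$, and $\mathbb E\theta_t\to\infty$. ∎

Part (ii), and all remaining statements, are proved in the Appendix.

### Comparison with the Original Potential

The choice of potential in Theorem 2 matters. Ordinary Q-learning and the original BSRS can both fail when actions have no effect on the next state, so that $\tau=0$.

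**Proposition 9.** Let $\mu$ be uniform, and suppose $\gamma\sigma>4\sqrt k/(1+\sqrt k)^2$. For every real $\eta$, including $\eta=0$, there is a two-state environment with influence zero and persistence at most $\sigma$, and a single feature, on which the mean dynamics with $\Phi=\eta\max Q$ diverge. This holds with or without centering.

### Online and Target Networks

Suppose now that the Bellman target in (3) uses a frozen function $Q^-$. We study the usual idealization, in which the mean dynamics of the online function $Q$ run to convergence before each copy $Q^-\leftarrow Q$.

**Proposition 10.** Suppose $\tau<1$, and use centering.

(a) With $\Phi=c\bar Q-\max Q^-$, every inner loop converges. After $j$ target updates, $\operatorname{sd}(Q^--Q^{(\infty)})=O\big((1+m/3)^{-j}\big)$.

(b) With $\Phi=c\bar Q^--\max Q^-$ and $c>2$, the iteration diverges in an environment with zero influence and zero persistence.

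The rate in (a) depends only on $\tau$, whereas un-shaped value iteration guarantees only the factor $\gamma$, even for a table. By (b), the mean in the potential has to come from the online network.

The same distinction appears for the original BSRS. We state it for on-policy evaluation, where the maximum is replaced by the $\mu$-average in both the target and the potential. Here we use neither centering nor a mixing assumption.

**Proposition 11.** Let $\eta\ge0$, and consider all environments with influence at most $\rho$ and all linear features.

(a) With the online potential $\Phi=\eta\bar Q$, the inner and outer loops always converge if
$$(1+\eta)\,\rho^2\big(1-\sqrt{1-\gamma^2}\big)<2 .$$
If the left side exceeds $2$, one of the loops diverges on some instance.

(b) With the target potential $\Phi=\eta\bar Q^-$, the iteration always converges if and only if $\eta<(1-\gamma)/(1+\gamma)$, whatever the value of $\rho$.

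Thus the upper limit on $\eta$ in the tabular theorem of Adamczyk et al. is exactly the limit for a target potential. An online potential is stable for all $0\le\eta\le1$ at every discount factor.

### Nonlinear Function Approximation

Lemma 4 concerns arbitrary functions, so it also applies to neural networks. We combine it with the homogeneity argument that Brandfonbrener and Bruna (2020) used for on-policy TD learning.

**Corollary 12.** Suppose $\tau<1$ and $\theta^\top\nabla Q_\theta=qQ_\theta$ for some $q>0$. This identity holds for the backpropagated gradient of a bias-free ReLU network with $q$ layers of any width. Every absolutely continuous solution of $\dot\theta=\operatorname{Cov}(\nabla Q_\theta,\mathcal R(Q_\theta))$ satisfies
$$\frac1T\int_0^T\operatorname{Var}(Q_{\theta_t})\,dt\le\frac4{m^2}+\frac{2|\theta_0|^2}{qmT}.$$
Every equilibrium satisfies the bound of Theorem 2(ii), with its tangent features $\nabla Q_\theta$ in place of $\phi$.

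## Examples

We report no experiments. The following calculations show what the thresholds mean in simple cases.

### Noisy Actions

Suppose that, with probability $1-\rho$, the environment ignores the chosen action and executes one drawn from $\mu$. Its influence is then at most $\rho$. With two equally likely actions and persistence $0.8$, Theorem 2 applies at every discount factor when $\rho<1/3$. By Theorem 7, no shaping rule can improve the constant $1/3$.

### Short Time Steps

Let a kernel $P'$ have influence $\rho'$ and persistence $\sigma'$. Model a time step of length $u$ by taking $P=(1-u)I+uP'$ and $\gamma=1-bu$, with $b>0$ fixed. This multiplies $DV$ by $u$, and the conditional variance of $V(s')$ is at least $u$ times its old value. We may therefore take $\rho=\sqrt u\,\rho'$ and $\sigma=1-u(1-\sigma')$.

With $g=\max(b,1-\sigma')$, we find
$$\tau\to\frac{\kappa\rho'\sqrt{2g}}{b+g}\qquad(u\to0).$$
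If this limit is below one, the contraction per target update in Proposition 10 stays bounded away from one, although both the horizon and the mixing time grow like $1/u$.

### Shape-Scales at $\gamma=0.99$

Proposition 11 gives the following thresholds for the original BSRS.

| Source of the potential | Influence | Threshold for $\eta$ |
|---|---|---|
| Target network | any | $0.005$ |
| Online network | $\rho=1$ | $1.33$ |
| Online network | $\rho=1/2$ | $8.31$ |

Adamczyk et al. report their best Atari performance near $\eta=2$, worse performance at larger scales, and no benefit from a target potential. The table agrees qualitatively with these observations. It concerns linear evaluation, so it is not a proof about their experiments.

## Discussion

Bootstrapped shaping can remove the divergence of off-policy Q-learning, and $\tau=1$ marks the worst-case limit of this ability. A potential computed from one row of the agent's own value estimate reaches that limit. The same number separates the environment classes that can be learned at the parametric rate from those that cannot.

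The condition $\tau<1$ is a real restriction. It generally fails for deterministic tasks with long horizons, and Theorem 7 shows that a guarantee there needs further assumptions. Our approximation error is measured against the shaped function $Q^\dagger$, so the features must represent a rescaled value together with the advantage. We assume independent samples from a known, stationary behavior policy. For neural networks we bound the mean dynamics and the quality of equilibria, but we do not prove convergence.

The boundary case $\tau=1$ remains open, as does sharpness for very fast mixing ($\sigma\le k^{-1/2}$). Other natural questions are whether $c$ can be learned during training, and whether the threshold persists when the behavior policy follows the agent's estimates.

## Appendix: Proofs

### Proof of Theorem 2(iii)

We adapt the online Newton argument of Hazan, Agarwal, and Kale (2007). Let $\theta^\circ$ minimize $\varepsilon(\theta)$ on the ball. Write $\varepsilon=\varepsilon(\theta^\circ)$, $u_t=\theta_t-\theta^\circ$ and $X_t=\|Q_{\theta_t}-Q^\dagger\|_*$. Projection does not increase distances in the $G_t$-norm, so
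$$u_{t+1}^\top G_tu_{t+1}\le u_t^\top G_{t-1}u_t+(\psi_t^\top u_t)^2+\frac{10}m\zeta_t\psi_t^\top u_t+\frac{25}{m^2}\zeta_t^2\,\psi_t^\top G_t^{-1}\psi_t .$$

Let $\mathbb E_t$ denote expectation given the past. Since $c\ge1$, we have $\operatorname{Var}(Q_{\theta^\circ}-Q^\dagger)\le\varepsilon^2$. Lemmas 3 and 4 then give
$$\mathbb E_t(\psi_t^\top u_t)^2=\operatorname{Var}(Q_{\theta_t}-Q_{\theta^\circ})\le4X_t^2+2\varepsilon^2,$$
$$\mathbb E_t[\zeta_t\psi_t^\top u_t]\le-mX_t^2+\sqrt3\,\varepsilon X_t\le-\frac m2X_t^2+\frac{3\varepsilon^2}{2m}.$$
As $m\le1/4$, the two middle terms together have conditional mean at most $-X_t^2+16\varepsilon^2/m^2$.

For the last term, $\zeta_t^2\le2B^2$ and $|\psi_t|^2\le2$. Moreover,
$$\sum_{t\le n}\psi_t^\top G_t^{-1}\psi_t=\sum_{t\le n}\Big(1-\frac{\det G_{t-1}}{\det G_t}\Big)\le\log\det G_n\le d\log(1+2n).$$
Summing over $t$, and using $|u_1|\le R\le B$, we obtain
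$$\frac1n\sum_{t\le n}\mathbb EX_t^2\le\frac1{m^2}\left(16\varepsilon^2+\frac{51B^2d\log(1+2n)}n\right).$$
By convexity, the same bound holds for the averaged iterate. Lemma 5 and Jensen's inequality give the claim, since $4\sqrt{2\cdot51}<41$. ∎

### Proof of Theorem 7(ii)

Use the gridworld with $x=z$ and $L=\lfloor\log n/(3\log\xi_1)\rfloor$. For large $n$, every $s\in\mathcal G$ has $\nu(s)\ge\xi_1^{-2L}/Z\ge1/n$.

We first find a state that some policy visits far more often than the data do. Let $\pi_1$ always choose action 1, and let $p_i'$ be its probability of moving by $e_i$. Then
$$\Lambda:=\sum_ip_i'\xi_i=x+\kappa\rho y,$$
and $\tau>1$ means exactly that $\gamma\Lambda>1$.

Consider the walk with tilted step probabilities $p_i'\xi_i/\Lambda$. By convexity of $\xi\log\xi$, the mean increment of $\log W$ along this walk is at least $\log\Lambda>0$. So, with a probability $q_0>0$ independent of $L$, the walk from the origin keeps $W\ge1$ forever. Undoing the tilt gives
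$$\sum_{s=(i,j)\in\mathcal G:\ i+j=L}P_{\pi_1}^L\big((0,0),s\big)\,W(s)\ge q_0\Lambda^L .$$
Let $s^*$ give the largest of these at most $L+1$ terms. Since $\nu(0,0)=1/Z$,
$$\frac{d^{\pi_1}(s^*)}{\sqrt{\nu(s^*)}}\ge\frac{(1-\gamma)\,q_0\,(\gamma\Lambda)^L}{(L+1)\sqrt Z}=:S_n .$$
As $Z=O(L^2)$, there is $\beta>0$ such that $S_n\ge n^{2\beta}$ for large $n$.

The two environments share these dynamics. Rewards vanish except at $s^*$, where they are independent signs. Their mean is $+b$ in one environment and $-b$ in the other, with
$$b=\frac1{4\sqrt{n\nu(s^*)}}\le\frac14 .$$
The relative entropy between the two laws of the data is
$$n\nu(s^*)\,b\log\frac{1+b}{1-b}\le3n\nu(s^*)b^2=\frac3{16}.$$
By Pinsker's inequality, their total variation distance is below $1/2$.

Compare any policy $\pi$ with $\pi_1$ in the first environment and with $\mu$ in the second. Since $d^\mu=\nu$,
$$\operatorname{Loss}_+(\pi)+\operatorname{Loss}_-(\pi)\ge b\big(d^{\pi_1}(s^*)-\nu(s^*)\big)\ge\frac{S_n-1}{4\sqrt n}.$$
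Integrate this against the common part of the two data laws, which has mass at least $1/2$. Every algorithm then has expected loss at least $(S_n-1)/(16\sqrt n)$ in one of the environments. This exceeds $n^{-1/2+\beta}$ for large $n$.

Finally, let $Q^\dagger_\pm$ be the two shaped targets. Each is bounded by $3/(1-\gamma)$. The features $\phi=\frac{1-\gamma}5(Q_+^\dagger,Q_-^\dagger)$ have norm at most one, and they represent each target with a parameter of norm $5/(1-\gamma)$. ∎

### Proof of Proposition 9

Take states $0$ and $1$ with $\nu(1)=p$, and zero rewards. Whatever the action, the chain stays in place with probability $q\in\{0,\sigma\}$ and is otherwise redrawn from $\nu$. Its influence is zero and its persistence is $q$.

Let $\phi(0,a)=0$ and $\phi(1,a)=v+h(a)$. For $\theta>0$, the mean update, centered or not, is
$$p\,\theta\,\big[b\,v(v+\kappa)-(v^2+1)+O(p)\big],\qquad b=(1+\eta)\gamma q-\eta .$$
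The ratio $v(v+\kappa)/(v^2+1)$ attains both values $(1\pm\sqrt k)/2$.

If $\eta>2/(\sqrt k-1)$, take $q=0$ and the negative value. Otherwise take $q=\sigma$ and the positive value. In this second case the hypothesis gives
$$b\ge\gamma\sigma-\frac{2(1-\gamma\sigma)}{\sqrt k-1}>\frac2{\sqrt k+1}.$$
In both cases the bracket is positive for small $p$, so $\theta$ grows without bound. ∎

### Proof of Proposition 10

(a) The expected error in the inner loop is $r+c(\gamma P\bar Q-\bar Q)+\max Q^--Q$, which is affine in $Q$. For $\Delta=\mathbb E\Delta+V+A$, put $S(\Delta)=\|V\|+\kappa\|A\|$. By (11),
$$\operatorname{Cov}\big(\Delta,\Delta+c(\bar\Delta-\gamma P\bar\Delta)\big)=\|V\|^2+\|A\|^2+N^2-c\gamma\langle A,DV\rangle\ge\|V\|S(\Delta)+m\|\Delta\|_*^2 .\tag{15}$$
The inner loop is therefore a stable linear system modulo constants. Call its limit $Q^+$.

Let $\Delta=Q^+-Q^{(\infty)}$ and $\Delta^-=Q^--Q^{(\infty)}$. Subtract the equilibrium equations for $Q^+$ and $Q^{(\infty)}$, and test against $\Delta$. The left side of (15) then equals
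$$\langle V,\max Q^--\max Q^{(\infty)}\rangle\le\|V\|S(\Delta^-),$$
where we used (1) and $\mathbb EV=0$.

If $V=0$, then (15) forces $S(\Delta)=0$. Otherwise, (6) gives $\|V\|S(\Delta)\le2N^2+\sqrt2N\|A\|\le3\|\Delta\|_*^2$. Substituting into (15) and dividing by $\|V\|$ yields
$$(1+m/3)\,S(\Delta)\le S(\Delta^-).$$
Since $\operatorname{sd}(\Delta)\le S(\Delta)$, the claim follows.

(b) Take two states, redrawn uniformly at each step, with zero rewards. Let $\phi=\pm1$ according to the state. Each target update multiplies $\theta$ by $1-c$. ∎

### Proof of Proposition 11

Both iterations are affine maps on the span of the features, so it suffices to study their eigenvalues.

(a) Put $\omega=1+\eta$. For a nonzero, possibly complex, function $Q$, let $v=\|\bar Q\|$, $a=\|\check Q\|$ and $C=\gamma\langle Q,P\bar Q\rangle$. Choose $x\in[0,1]$ with $\|\bar P\bar Q\|=xv$. The influence condition extends to complex functions through their real and imaginary parts, and it gives
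$$|C|\le\gamma\big(xv^2+\rho\sqrt{1-x^2}\,av\big).$$
Thus $\omega|C|<a^2+\omega v^2$ whenever $\omega\rho^2\gamma^2(1-x^2)<4(1-\gamma x)$. Writing $w=1-\gamma x$, we have
$$\frac{\gamma^2(1-x^2)}{1-\gamma x}=2-w-\frac{1-\gamma^2}w\le2\big(1-\sqrt{1-\gamma^2}\big),$$
with equality at $x=(1-\sqrt{1-\gamma^2})/\gamma\in(0,1)$. So the stated condition implies $\omega|C|<a^2+\omega v^2$ for every nonzero $Q$.

The quadratic form of the inner loop is $B_0=a^2+\omega v^2-\eta C$. We have just shown that $\operatorname{Re}B_0>|C|$, so the inner loop is stable. An eigenfunction $Q$ of the outer iteration has eigenvalue $C/B_0$, whose modulus is below one.

For the converse, choose $x\in(0,1)$ with $x\ne k^{-1/2}$ and $\omega\rho^2\gamma^2y^2>4(1-\gamma x)$, where $y=\sqrt{1-x^2}$. In the gridworld with zero rewards, take the single feature $\phi=(1+bh)W$ with $b=\omega\gamma\rho y/2$. Evaluate $B_0$ and $C$ at $Q=\phi$. For large $L$, (13) gives $C>0$ and
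$$B_0-C=\big(\omega(1-\gamma x)-b^2+o(1)\big)\|W\|^2<0 .$$
The inner loop is $\dot\theta=C\theta^--B_0\theta$. If $B_0\le0$, it diverges from $\theta=\theta^->0$. If $B_0>0$, each target update multiplies $\theta$ by $C/B_0>1$.

(b) The linear part of the iteration is the orthogonal projection of $(1+\eta)\gamma P\bar Q-\eta\bar Q$ onto the span of the features. Its norm is at most $(1+\eta)\gamma+\eta$, which is below one exactly when $\eta<(1-\gamma)/(1+\gamma)$. On a two-state cycle that ignores the actions, the feature $\phi=\pm1$ has eigenvalue $-(1+\eta)\gamma-\eta$, so the condition is also necessary. ∎

### Proof of Corollary 12

Let $S=\operatorname{sd}(Q_\theta)$. Apply (9) with $Q_2=0$, and use $\mathcal R(0)=r$, $\operatorname{sd}(r)\le1$ and Lemma 3:
$$\frac d{dt}|\theta|^2=2q\operatorname{Cov}\big(Q_\theta,\mathcal R(Q_\theta)\big)\le2q\Big(-\frac m2S^2+S\Big)\le2q\Big(-\frac m4S^2+\frac1m\Big).$$
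Integrating over $[0,T]$ proves the first claim.

At an equilibrium, $Q_\theta=(\theta/q)^\top\nabla Q_\theta$ lies in the span of the tangent features, and the mean update for those features vanishes there. It is therefore their function $Q^{(\infty)}$, and Theorem 2(ii) applies. ∎
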